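\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MOT}{\mathsf{MOT}}
\newcommand{\DKL}{\mathsf{D}_{\mathsf{KL}}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\mup}{\mu^{\otimes}}
\newcommand{\Qna}{Q^{\mathsf{na}}}
\newcommand{\Qad}{Q^{\mathsf{ad}}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Evaluation Exponents for Entropic Multimarginal\\
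Optimal Transport with Bounded-Difference Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural entropic multimarginal optimal transport (NEMOT) replaces the cost tensor of a
$k$-marginal problem by a list of sampled tuples. We determine how short such a list can be.
We consider black-box costs that change by at most $L$ when one argument is changed, fix $L$
and the regularization parameter $\epsilon$, set $b=L/\epsilon$, and let $k\to\infty$. For any
additive accuracy between $e^{-o(k)}$ and $o(k)$, methods that choose their tuples before seeing
the cost need $e^{k\psi(2b)+o(k)}$ evaluations in the worst case, where
$\psi(\lambda)=\frac{\lambda}{1-e^{-\lambda}}-1-\log\frac{\lambda}{1-e^{-\lambda}}$. Exactly
optimized NEMOT, with suitable classes of potentials, attains this exponent. For adaptive methods
the worst-case number of evaluations is $\cosh(b/4)^{k+o(k)}$, and we give an algorithm with this
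running time. The ratio of the two exponents tends to $16$ as $b\to0$ and to $8$ as $b\to\infty$.
We also find the optimal adaptive exponent at every accuracy proportional to $k$. The hard
instances in these results are not pairwise. A separate example shows that NEMOT needs
exponentially many samples even for the quadratic cost on a path, so the error bound polynomial
in $k$ that was stated for it does not hold.
\end{abstract}

\section{Introduction}

Multimarginal optimal transport seeks the cheapest way to couple several probability
distributions at once. In computation it is usually regularized by entropy. For marginals
$\mu^k=(\mu_1,\dots,\mu_k)$ with product $\mup$, a cost $c$, and $\epsilon>0$, the entropic
multimarginal optimal transport (EMOT) value is
\begin{equation}\label{eq:emot}
  \MOT_{c,\epsilon}(\mu^k)\coloneqq\inf_{\pi\in\Pi(\mu^k)}\int c\,d\pi+\epsilon\DKL(\pi\|\mup),
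\end{equation}
where $\Pi(\mu^k)$ is the set of couplings. With $q$ data points per marginal, the multimarginal
Sinkhorn algorithm \cite{lin} reads all $q^k$ entries of the cost tensor.

Tsur, Goldfeld, Greenewald and Permuter \cite{tsur} proposed NEMOT to avoid this tensor. It draws
$n$ tuples from $\mup$, evaluates the cost once at each, and fits $k$ neural dual potentials. Since
the cost is only used as a black box, the method can be run on arbitrary costs. For smooth
pairwise costs, \cite[Theorem~3.1]{tsur} states an error bound that is polynomial in $k$ and decays
as $n^{-1/2}$. The same paper describes a U-statistic variant that uses all tuples that can be
formed from a mini-batch. These are two of many ways to choose tuples. It is natural to ask how
many tuples are really needed, and whether some other choice is substantially better.

\subsection{Contributions}

We answer both questions, up to factors $e^{o(k)}$, for costs that change by at most $L$ when a
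single argument is changed. Throughout, $L$ and $\epsilon$ are fixed and $b=L/\epsilon$.

We first study \emph{non-adaptive} methods, which fix their tuples before seeing any cost value.
NEMOT, its U-statistic variant with a preset number of batches, and Sinkhorn's algorithm are of
this kind. We show that the bound of \cite[Theorem~3.1]{tsur} fails (Proposition~\ref{prop:path})
and prove a replacement (Theorem~\ref{thm:nemot}), by which $e^{k\psi(2b)+o(k)}$ tuples suffice
for exactly optimized NEMOT with suitable classes of potentials. We then prove that no non-adaptive
method with error $o(k)$ has a smaller worst-case exponent (Theorem~\ref{thm:na}). The argument
$2b$ is caused by the marginal constraints. Without them, the exponent $\psi(b)$ would suffice.

We next allow tuples to depend on earlier cost values. The optimal exponent then drops to
$\log\cosh(b/4)$, and we determine how it decreases further when the permitted error grows
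linearly in $k$ (Theorem~\ref{thm:ad}). The algorithm passes Poisson particles up a random tree of
partial tuples and uses the survivors to update the potentials. This remains possible on a budget
that determines the dual objective only up to an error of order $k$.

\subsection{Related Work}

Solvers for unstructured multimarginal transport are analyzed in \cite{lin,augustino}. The closest
query lower bounds are those of Augustino et al.~\cite{augustino}, which concern the unregularized
problem with a fixed number of marginals and growing supports. Altschuler and Boix-Adser\`a prove
NP-hardness for several succinct costs \cite{abhard}, and reduce the transport problem to
unconstrained minimization or soft-minimization oracles \cite{abpoly}. Our outer loop follows the
pattern of their reductions, with online gradient ascent \cite{zinkevich}. Statistical guarantees
for a fixed number of marginals appear in \cite{rigollet,lichen}, and for bimarginal neural
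estimators in \cite{wang}. These works do not identify the growth rate in $k$ of the number of cost
evaluations.

The exponential term of NEMOT is an importance sampling estimate. Chatterjee and Diaconis
\cite{chatterjee} showed that the sample size such estimates need is governed by the log-likelihood
ratio under the target; see \cite{block} for recent refinements and \cite{mcallester} for a related
obstruction to estimating mutual information. Proposition~\ref{prop:path} is an instance of this
known effect, and Theorem~\ref{thm:nemot} uses the truncation idea of \cite{chatterjee}. Query
bounds for sampling are known for log-smooth densities \cite{hezhang}, for Gibbs measures on a
torus \cite{olivucci}, and for tilts of a Gaussian \cite{tilt}. Like the lower bounds in
\cite{hezhang,olivucci}, ours hide a perturbation at a random location. The view of rejection
sampling as thinning a Poisson process is developed in \cite{maddison}.

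The one-coordinate constants below are classical. The function $\psi$ is the logarithm of Specht's
ratio, and it is the maximal KL divergence of a bounded-range mechanism in \cite{dong}. The
quantity $\log\cosh(b/4)$ is an extremal Chernoff information \cite{chernoff}, and corresponds to
a generalized Kantorovich constant. Our contribution is to show that these constants give the exact
complexity of \eqref{eq:emot}.

\section{Background}

\paragraph{Bounded-difference costs.}
Each $\mu_i$ is a Borel probability measure on a compact set $\cX_i\subseteq[-1,1]^d$. A function
on $\cX_1\times\dots\times\cX_k$ has \emph{differences at most $L$} if changing one argument
changes its value by at most $L$. Let $\cC_k(L)$ be the class of Borel costs with differences at
most $L$ and $|c|\le Lk$. The second condition is a normalization, achieved by subtracting the cost
of any one tuple. If a pairwise cost $\tilde c$ takes values in $[0,D]$, then its sum over the edges
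of a graph of maximum degree $\Delta$ lies in $\cC_k(\Delta D)$. The normalized full cost
$\frac1k\sum_{i\ne j}\tilde c(x_i,x_j)$ used in \cite{tsur} lies in $\cC_k(2D)$.

\paragraph{Duality.}
We abbreviate $V=\MOT_{c,\epsilon}(\mu^k)$ and $\oplus f(x)=\sum_if_i(x_i)$. For bounded costs,
\begin{equation}\label{eq:dual}
  V=\max_{f_1,\dots,f_k}\int\oplus f\,d\mup-\epsilon\int e^{(\oplus f-c)/\epsilon}d\mup+\epsilon,
\end{equation}
and there are bounded maximizers $\varphi_1,\dots,\varphi_k$ such that
$\rho\coloneqq e^{(\oplus\varphi-c)/\epsilon}$ is the density of the optimal plan $\pi_\epsilon$
with respect to $\mup$ \cite{carlier}. After changing the potentials on null sets,
\begin{equation}\label{eq:schr}
  \int\rho(x)\prod_{j\ne i}d\mu_j(x_j)=1\qquad\text{for every $i$ and every }x_i\in\cX_i.
\end{equation}
Solving \eqref{eq:schr} for $\varphi_i$ shows that its oscillation is at most $L$ when
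$c\in\cC_k(L)$, and that it inherits any Lipschitz constant of $c$ in the $i$th argument. In
particular, $\log\rho$ has differences at most $2b$. Since $|V|\le Lk$, the normalization
$\int\varphi_i\,d\mu_i=V/k$, which we adopt, gives $\|\varphi_i\|_\infty\le2L$.

\paragraph{Evaluation complexity.}
An algorithm knows $L$, $\epsilon$ and the spaces $\cX_i$. It may sample from the marginals for
free and may evaluate $c$ at any tuple. Let $\Qad_k(\delta)$ be the least $Q\ge1$ such that, on any
such spaces, some randomized algorithm making at most $Q$ evaluations estimates $V$ within $\delta$
with probability at least $2/3$, for all marginals and all $c\in\cC_k(L)$. Define $\Qna_k(\delta)$
in the same way for algorithms that select all their tuples before evaluating any. Running times
count arithmetic operations, exponentials, logarithms, random draws and cost evaluations at unit
cost. Terms $o(k)$ are uniform over marginals and costs.

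\paragraph{The exponents.}
For $p\in[0,1]$ let $\Lambda_p(\lambda)=\log(1-p+pe^\lambda)$. For $\lambda,b>0$ and $\sigma\ge0$,
set
\begin{align}
  \psi(\lambda)&\coloneqq\max_{p\in[0,1]}\big\{\lambda\Lambda_p'(\lambda)-\Lambda_p(\lambda)\big\},
  \label{eq:psi}\\
  \kappa(b,\sigma)&\coloneqq\max_{p,\beta\in[0,1]}
  \big\{\beta\Lambda_p(b)-\Lambda_p(\beta b)-\beta\sigma\big\}.\label{eq:kappa}
\end{align}
The function $\kappa(b,\cdot)$ is nonnegative, nonincreasing and $1$-Lipschitz. The next lemma is
proved in Appendix~\ref{app:one}.

\begin{lemma}[One-coordinate bounds]\label{lem:one}
\leavevmode
\begin{enumerate}
\item[(i)] We have $\psi(\lambda)=y-1-\log y$ with $y=\lambda/(1-e^{-\lambda})$, and
$\kappa(b,0)=\log\cosh(b/4)$. Moreover, $\kappa(b,\sigma)=0$ if and only if $\sigma\ge\psi(b)$.
\item[(ii)] Let $\varrho>0$ be a probability density with respect to a probability measure $\nu$,
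and suppose that $\log\varrho$ has oscillation at most $\lambda$. Then, for all $\beta\in[0,1]$ and
$\sigma\ge0$,
\[
  \int\varrho\log\varrho\,d\nu\le\psi(\lambda),\qquad
  -\log\int\varrho^\beta d\nu-\beta\sigma\le\kappa(\lambda,\sigma).
\]
\end{enumerate}
\end{lemma}

\section{Non-Adaptive Estimation of Entropic MOT}

Let $P_n$ denote the average over $n$ independent tuples drawn from $\mup$. Given classes $\cF_i$
of potentials, NEMOT is
\begin{equation}\label{eq:nemot}
  \widehat V_n\coloneqq\sup_{f_i\in\cF_i}\;P_n[\oplus f]
  -\epsilon P_n\big[e^{(\oplus f-c)/\epsilon}\big]+\epsilon.
\end{equation}
The analysis in \cite{tsur} takes $\cF_i$ to be the class $\cF^m_{\mathsf{nn}}(a)$ of ReLU networks
\[
  z\mapsto\sum_{j=1}^m\beta_j(\langle w_j,z\rangle+b_j)_++\langle w_0,z\rangle+b_0,
\]
with $\|w_j\|_1,|b_j|\le1$ and $|\beta_j|\le a/(2m)$ for $j\ge1$, and $\|w_0\|_1,|b_0|\le a$. As in
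that analysis, we assume that the supremum is computed exactly.

\subsection{Performance Guarantees}

We begin by showing that the dependence on $k$ must be exponential, even for a sparse quadratic
cost.

\begin{proposition}[Failure on a path]\label{prop:path}
Let each $\mu_i$ be uniform on $\{-1,1\}$, and let $c(x)=\sum_{i<k}(x_i-x_{i+1})^2$. For every
$\epsilon>0$ there is $r>0$ with the following property. If each $\cF_i$ contains the constants in
$[0,\epsilon]$ and $n\le e^{r(k-1)}$, then
\[
  \PP\big(\widehat V_n\ge V+\epsilon r(k-1)/2\big)\ge1-e^{-r(k-1)/4}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:path}. For fixed $d$ and $\epsilon$, \cite[Theorem~3.1]{tsur}
asserts an expected error of at most $\mathsf{poly}(k)(m^{-1/2}+n^{-1/2})$, for a weight bound $a$
that exceeds a constant $C$ depending only on $d$. Taking $\epsilon\le C$ and
$m=n=\lfloor e^{r(k-1)}\rfloor$ contradicts this as $k\to\infty$. The argument given there does not
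track how the size of the exponential term grows with $k$.

To state a valid bound, say that a class $\cF$, separable in the supremum norm, has
\emph{complexity at most $\Gamma$} if
\[
  \EE\sup_{f\in\cF}\Big|\sum_j\zeta_jt_jf(z_j)\Big|\le\Gamma\|t\|_2
\]
for all finite sequences of points $z_j$ and reals $t_j$, where the $\zeta_j$ are independent
uniform signs. This implies $\|f\|_\infty\le\Gamma$ on $\cF$. By the contraction principle
\cite[Theorem~4.12]{lt}, $\cF^m_{\mathsf{nn}}(a)$ has complexity at most $4a\sqrt d$. By the
Cauchy--Schwarz inequality, the class of all functions from a $q$-point set to $[-2L,2L]$ has
complexity at most $2L\sqrt q$.

\begin{theorem}[NEMOT error bound]\label{thm:nemot}
Let $c\in\cC_k(L)$. Suppose that each $\cF_i$ has complexity at most $\Gamma$, where $\Gamma\ge2L$,
and contains a function within $\alpha\le\epsilon/k$ of $\varphi_i$ in the supremum norm. Then, for
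every $t>0$,
\[
  \EE|\widehat V_n-V|\le3k\alpha+7(k\Gamma+\epsilon)
  \bigg(e^{-t^2/(2b^2k)}+\sqrt{\frac{e^{k\psi(2b)+t}}{n}}\bigg).
\]
\end{theorem}

The proof, in Appendix~\ref{app:nemot}, linearizes the objective at the optimal potentials. It
therefore needs no uniform bound on exponentials of networks.

\subsection{Optimality Among Non-Adaptive Methods}

One might hope to improve on $\psi(2b)$ with deeper networks, U-statistics, or a carefully designed
set of tuples. The following theorem rules out all of these in the worst case.

\begin{theorem}[Non-adaptive exponent]\label{thm:na}
Fix $L,\epsilon>0$. If $\delta_k\ge e^{-o(k)}$ and $\delta_k=o(k)$, then
\[
  \lim_{k\to\infty}\frac1k\log\Qna_k(\delta_k)=\psi(2b).
\]
If $d$ is fixed and $c\in\cC_k(L)$ is also Lipschitz in each argument, with a given constant
$e^{o(k)}$, then NEMOT over $\cF^m_{\mathsf{nn}}(a)$ attains accuracy $\delta_k$ with
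$m,a\le e^{o(k)}$ and $n=e^{k\psi(2b)+o(k)}$.
\end{theorem}

The theorem is proved in Appendix~\ref{app:na}. The lower bound uses a freedom that is particular
to transport: adding a separable function $\oplus g$ to the cost does not change the optimal plan.
We construct a pair of hard costs with differences $2L$ and add a separable term that reduces their
differences to $L$. This term reveals where to look, but only after a non-adaptive method has
committed to its tuples.

\section{Adaptive Estimation of Entropic MOT}

\subsection{Performance Guarantees}

\begin{theorem}[Adaptive exponent]\label{thm:ad}
Fix $L,\epsilon>0$. If $\delta_k\ge e^{-o(k)}$ and $2\delta_k/(\epsilon k)\to\sigma\in[0,\infty)$,
then
\[
  \lim_{k\to\infty}\frac1k\log\Qad_k(\delta_k)=\kappa(b,\sigma).
\]
In particular, $\Qad_k(\delta_k)=\cosh(b/4)^{k+o(k)}$ when $\delta_k=o(k)$. The upper bound also
holds for the running time, and it uses a number of samples per marginal that is polynomial in $k$
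and $1+1/\delta_k$.
\end{theorem}

The proof is in Appendices~\ref{app:adup} and~\ref{app:adlow}. By Lemma~\ref{lem:one}, the exponent
vanishes exactly when the limiting error per marginal is at least $\epsilon\psi(b)/2$.
Table~\ref{tab} compares the two settings at error $o(k)$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Method & Base & $b=1/2$ & $b=1$ & $b=2$ & $b=4$\\
\midrule
Best non-adaptive & $e^{\psi(2b)}$ & $1.131$ & $1.607$ & $5.311$ & $137.4$\\
Best adaptive & $\cosh(b/4)$ & $1.008$ & $1.031$ & $1.128$ & $1.543$\\
\bottomrule
\end{tabular}
\caption{The worst-case number of cost evaluations over $\cC_k(L)$ is $(\text{base})^{k+o(k)}$.}
\label{tab}
\end{table}

\begin{remark}[Role of the marginal constraints]
Without the constraints, \eqref{eq:emot} equals $-\epsilon\log\int e^{-c/\epsilon}d\mup$, and the
log-density of the minimizer has differences at most $b$. The proof of \eqref{eq:is} below then
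shows that $e^{k\psi(b)+o(k)}$ independent tuples suffice. Thus the constraints strictly increase
the non-adaptive exponent. They do not increase the adaptive one, since in the hard instances of
Appendix~\ref{app:adlow} the unconstrained minimizer is already a coupling.
\end{remark}

\subsection{The Tree Sampler}

Fixed potentials can be absorbed into the reference measure, which remains a product. The main task
is therefore to sample from a measure $h\,d\nu$, where $\nu$ is a product probability measure and
$\log h$ has differences at most $b$. We use the fact that a point at which $h$ merely reaches its
mean is much easier to find than a point that is typical for $h\,d\nu$.

\begin{lemma}[Reaching the mean]\label{lem:reach}
Let $\nu$ be a product of $\ell$ probability measures, and let $\log h$ have differences at most
$b$. For every $\sigma\ge0$,
\[
  \nu\Big\{h\ge e^{-\sigma\ell-b\sqrt\ell}\textstyle\int h\,d\nu\Big\}
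  \ge\tfrac12e^{-\ell\kappa(b,\sigma)-b\sqrt\ell}.
\]
\end{lemma}

We apply the lemma within blocks. Split the $k$ coordinates into $T=\lceil k/\ell\rceil$
consecutive blocks of length at most $\ell=\lceil k^{2/3}\rceil$, and let $\nu^{(t)}$ be the law of
block $t$. For $\gamma\in(0,1/2]$, set
\[
  M=\big\lceil2e^{\ell\kappa(b,\sigma)+b\sqrt\ell}\log(2/\gamma)\big\rceil,\qquad
  R=\big\lceil8e^{b\ell}/\gamma\big\rceil,\qquad
  \Xi=2e^{\sigma\ell+b\sqrt\ell}.
\]
For any fixed values of the other blocks, the best of $M$ random values of one block is likely to
bring $h$ within a factor $\Xi/2$ of its average over that block. Samples from the $M$ problems in
which the block is frozen can then be thinned to give samples from the problem in which it is free.
Algorithm~\ref{alg} does this recursively.

\begin{algorithm}[h]
\caption{Tree sampler}\label{alg}
\begin{algorithmic}[1]
\State Build a tree of depth $T$ whose root is the empty prefix. A node $u$ of depth $t<T$ has
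children $(u,v_1),\dots,(u,v_M)$, with fresh independent $v_j\sim\nu^{(t+1)}$.
\State At each leaf $x$, emit an independent $\mathrm{Poisson}(h(x))$ number of particles, each
carrying the empty suffix.
\For{$t=T-1,\dots,0$, each node $u$ of depth $t$, and each particle $y$ at a child $(u,v_j)$}
  \State Compute $h^*=\max_{j'}h(u,v_{j'},y)$. Delete the particle unless $j$ is the first
  maximizer.
  \State Draw fresh independent $w_1,\dots,w_R\sim\nu^{(t+1)}$ and set
  $p_r=h(u,w_r,y)/(\Xi Rh^*)$.
  \State If $\sum_rp_r>1$, delete the particle. Otherwise move it to $u$ with suffix $(w_r,y)$ with
  probability $p_r$, and delete it with probability $1-\sum_rp_r$.
\EndFor
\State \Return the particles at the root.
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Output and complexity]\label{prop:tree}
Let $\nu$ be a product probability measure, and let $\log h$ have differences at most $b$.
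\begin{enumerate}
\item[(i)] Given the tree, the output is a Poisson process with intensity $\Xi^{-T}\theta h\,d\nu$.
Here $\theta$ is a $[0,1]$-valued function determined by the tree, and $\EE\theta(x)\ge1-T\gamma$
for every $x$.
\item[(ii)] If $N$ particles are emitted, the algorithm makes at most $M^T+T(M+R)N$ evaluations,
and $\EE N=M^T\int h\,d\nu$.
\item[(iii)] For fixed $b,\sigma$ and $\gamma\ge e^{-o(k)}$, we have
$M^T=e^{k\kappa(b,\sigma)+o(k)}$, $\Xi^T=e^{\sigma k+o(k)}$ and $T(M+R)=e^{o(k)}$.
\end{enumerate}
\end{proposition}

The lemma and the proposition are proved in Appendices~\ref{app:reach} and~\ref{app:tree}. For
$\sigma=0$, the sampler supplies nearly unbiased gradients of the dual objective. For $\sigma>0$,
it may emit more particles than the budget allows us to process. We show that in this event a
random emitted particle is itself a useful direction in which to update the potentials.

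\section{Conclusion}

For black-box costs with bounded differences, we found the exact exponential rate at which the
number of evaluations needed for EMOT grows with $k$. At error $o(k)$, the independent tuples of
NEMOT have the best worst-case exponent among non-adaptive choices, while adaptivity reduces the
base to $\cosh(L/4\epsilon)$. The results are asymptotic. At polynomial accuracy our adaptive bound
carries a factor $e^{O(k^{2/3})}$, and we make no claim about performance for moderate $k$. The
lower bounds for general algorithms do not apply to methods that are given a pairwise decomposition
of the cost. We leave open the non-adaptive exponent at error proportional to $k$, and the exponent
for a bounded number of adaptive rounds.

\newpage
\appendix
\begin{center}\textbf{\Large Supplementary material}\end{center}

\begin{itemize}
\item Section~\ref{app:one}: the one-coordinate inequalities.
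\item Sections~\ref{app:path}--\ref{app:na}: NEMOT and non-adaptive methods.
\item Sections~\ref{app:reach}--\ref{app:adlow}: the tree sampler and adaptive methods.
\end{itemize}

\section{Proofs}

We use the following factorization twice. Let $\nu=\otimes_j\nu_j$ be a product probability
measure, and let $\log h$ have differences at most $\lambda$. Write $Z_j(x_{\le j})$ for the
integral of $h$ over the coordinates after $j$, and put $\varrho_j=Z_j/Z_{j-1}$. Then
\begin{equation}\label{eq:chain}
  \frac{h}{\int h\,d\nu}=\prod_j\varrho_j .
\end{equation}
For fixed $x_{<j}$, the function $\varrho_j$ is a probability density with respect to $\nu_j$, and
its logarithm has oscillation at most $\lambda$.

\subsection{Proof of Lemma~\ref{lem:one}}\label{app:one}

(i) Put $z=e^{\Lambda_p(\lambda)}\in[1,e^\lambda]$. The expression in \eqref{eq:psi} equals
$y(1-1/z)-\log z$. It is maximized at $z=y\in(1,e^\lambda)$, which gives the formula for $\psi$.

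Next, for $\beta\in(0,1)$, integration by parts gives
\[
  \beta\Lambda_p(b)-\Lambda_p(\beta b)
  =\int_0^b\min\{(1-\beta)s,\beta(b-s)\}\,\Lambda_p''(s)\,ds.
\]
The kernel is a triangle of height $H=\beta(1-\beta)b\le b/4$. Its superlevel set at height $t$ is
an interval of length $b(1-t/H)$. For $0<p<1$, the function $\Lambda_p'$ is a translate of the
logistic function, so it increases by at most $\tanh(r/4)$ on an interval of length $r$. The
integral is therefore at most
\[
  \int_0^H\tanh\big(\tfrac b4(1-t/H)\big)\,dt=\frac{4H}{b}\log\cosh(b/4)\le\log\cosh(b/4).
\]
Equality holds at $\beta=1/2$ and $p=1/(1+e^{b/2})$. The boundary values of $p$ and $\beta$ give
zero. This proves the formula for $\kappa(b,0)$.

The expression in \eqref{eq:kappa} is concave in $\beta$ and vanishes at $\beta=0$, where its slope
is $\Lambda_p(b)-pb-\sigma$. The maximum of $\Lambda_p(b)-pb$ is attained when
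$e^{\Lambda_p(b)}=(e^b-1)/b$, and it equals $\psi(b)$. This proves the last assertion.

(ii) The values of $\varrho$ lie in an interval $[l,le^\lambda]$ containing $1$, so
$l=e^{-\Lambda_p(\lambda)}$ for some $p\in[0,1]$. Bounding a convex function $\Phi$ by its chord
gives $\int\Phi(\varrho)\,d\nu\le(1-p)\Phi(l)+p\Phi(le^\lambda)$. The choices $\Phi(x)=x\log x$ and
$\Phi(x)=-x^\beta$ yield
\[
  \int\varrho\log\varrho\,d\nu\le\lambda\Lambda_p'(\lambda)-\Lambda_p(\lambda),\qquad
  \log\int\varrho^\beta d\nu\ge\Lambda_p(\beta\lambda)-\beta\Lambda_p(\lambda).
\]
Both claims follow. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:path}}\label{app:path}

Let $Z=\int e^{-c/\epsilon}d\mup$. The Gibbs measure $Z^{-1}e^{-c/\epsilon}d\mup$ minimizes the
objective of \eqref{eq:emot} over all probability measures. It is invariant under $x\mapsto-x$, so
it is a coupling. Hence $V=-\epsilon\log Z\in[0,\epsilon k\log2]$, and
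\[
  \rho(x)=e^{(V-c(x))/\epsilon}=\prod_{i<k}(1+\tau x_ix_{i+1}),\qquad\tau=\tanh(2/\epsilon).
\]
Define $r\in(0,\frac12\log2)$ by $e^{-r}=\frac12(\sqrt{1+\tau}+\sqrt{1-\tau})$, and put
$s=r(k-1)/2$. The products $x_ix_{i+1}$ are independent uniform signs under $\mup$, so
$\int\sqrt\rho\,d\mup=e^{-2s}$. By subadditivity of the square root,
$\EE\sqrt{P_n\rho}\le\sqrt n\,e^{-2s}\le e^{-s}$. Markov's inequality shows that
$P_n\rho\le e^{-s}$ with probability at least $1-e^{-s/2}$. On this event, the constant potentials
$f_i=(V+\epsilon s)/k\in[0,\epsilon]$ give
\[
  \widehat V_n\ge V+\epsilon s-\epsilon e^sP_n\rho+\epsilon\ge V+\epsilon s.
\]
This is the claimed bound. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:nemot}}\label{app:nemot}

Apply \eqref{eq:chain} with $h=\rho$, $\nu=\mup$ and $\lambda=2b$. Under $\pi_\epsilon$, given
$x_{<j}$, the variable $\log\varrho_j$ lies in an interval of length $2b$. By Lemma~\ref{lem:one},
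its conditional mean is at most $\psi(2b)$. With $K=e^{k\psi(2b)+t}$, the Azuma--Hoeffding
inequality gives
\[
  \tau\coloneqq\pi_\epsilon(\rho>K)\le e^{-t^2/(2b^2k)}.
\]
Let $\bar\rho=\rho\one\{\rho\le K\}$ and $s=\sqrt{K/n}$. Under $\mup$, the function $\bar\rho$ has
mean $1-\tau$ and second moment at most $K$. Therefore
\begin{equation}\label{eq:is}
  \EE|P_n\bar\rho-1|\le s+\tau,\qquad\EE|P_n\rho-1|\le s+2\tau.
\end{equation}

For a lower bound on $\widehat V_n$, insert the approximants of the $\varphi_i$ into
\eqref{eq:nemot}. Since $e^x\le1+2x$ on $[0,1]$,
\begin{equation}\label{eq:low}
  \widehat V_n-P_n[\oplus\varphi]\ge-k\alpha-\epsilon\big(e^{k\alpha/\epsilon}P_n\rho-1\big)
  \ge-3k\alpha-e\epsilon|P_n\rho-1|.
\end{equation}
For an upper bound, take any potentials $f_i\in\cF_i$ and put $u=\oplus(f-\varphi)/\epsilon$. Then
$e^{(\oplus f-c)/\epsilon}=\rho e^u\ge\bar\rho(1+u)$, and so
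\begin{equation}\label{eq:up}
  \widehat V_n-P_n[\oplus\varphi]\le\epsilon|P_n\bar\rho-1|
  +\sum_{i=1}^k\sup_{f\in\cF_i}\big|P_n[(1-\bar\rho)(f-\varphi_i)]\big|.
\end{equation}
By \eqref{eq:schr}, the mean of $(1-\bar\rho)(f-\varphi_i)$ under $\mup$ equals that of
$(\rho-\bar\rho)(f-\varphi_i)$. It is thus at most $2\Gamma\tau$ in absolute value. The class
$\cF_i-\varphi_i$ has complexity at most $2\Gamma$, and $\int(1-\bar\rho)^2d\mup\le2K$. By
symmetrization, each supremum in \eqref{eq:up} has expectation at most
\[
  2\Gamma\tau+\frac2n\cdot2\Gamma\sqrt{2nK}\le2\Gamma\tau+6\Gamma s.
\]
Finally, $\EE|P_n[\oplus\varphi]-V|\le L\sqrt{k/n}\le k\Gamma s$. Combining these estimates with
\eqref{eq:is}--\eqref{eq:up} gives
$\EE|\widehat V_n-V|\le3k\alpha+7(k\Gamma+\epsilon)(\tau+s)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:na}}\label{app:na}

We first reduce to finite marginals. A crude estimate, in the spirit of \cite{rigollet,lichen}, is
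enough.

\begin{lemma}[Reduction to finite marginals]\label{lem:finite}
Let $c\in\cC_k(L)$, and let $\hat\mu_1,\dots,\hat\mu_k$ be independent empirical measures of $q$
samples each. Then $\EE|\MOT_{c,\epsilon}(\hat\mu^k)-V|\le k^2Le^b/\sqrt q$.
\end{lemma}

\begin{proof}
We replace the marginals one at a time. By conditioning, it suffices to show that for arbitrary
marginals, replacing $\mu_1$ by $\hat\mu_1$ changes the value by at most $kLe^b/\sqrt q$ in
expected absolute value. Let $V'$ and $\varphi'$ be the new value and potentials. Put
$\xi=\int\varphi_1\,d(\hat\mu_1-\mu_1)$, so that $\EE|\xi|\le L/\sqrt q$.

By \eqref{eq:schr}, $d\pi'=\rho\,d(\hat\mu_1\otimes\mu_2\otimes\dots\otimes\mu_k)$ is a probability
measure with first marginal $\hat\mu_1$. Inserting $\varphi$ into the new dual problem gives
$V'\ge V+\xi$. Also $\int e^{\oplus(\varphi'-\varphi)/\epsilon}d\pi'=1$, so Jensen's inequality
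gives $\int\oplus(\varphi'-\varphi)\,d\pi'\le0$. Hence
\[
  0\le V'-V-\xi\le\sum_{i\ge2}\int(\varphi_i'-\varphi_i)\,d(\mu_i-\pi_i')
  \le2L\sum_{i\ge2}\TV(\mu_i,\pi_i').
\]
Let $\rho_{1i}(x,y)$ be the integral of $\rho$ over all coordinates other than $1$ and $i$. As a
function of $x$, it has $\mu_1$-mean one and its logarithm has oscillation at most $2b$. Its
variance is therefore at most $e^{2b}$. Since
$\frac{d\pi_i'}{d\mu_i}(y)=\int\rho_{1i}(x,y)\,d\hat\mu_1(x)$, we obtain
$\EE\,\TV(\mu_i,\pi_i')\le e^b/(2\sqrt q)$. The claim follows.
\end{proof}

\paragraph{Upper bound.}
Choose $q=e^{o(k)}$ so that the bound of Lemma~\ref{lem:finite} is at most $\delta_k/6$. Run NEMOT
on the empirical marginals, with $\cF_i$ the class of all functions from the support of $\hat\mu_i$
to $[-2L,2L]$. This procedure is non-adaptive. Theorem~\ref{thm:nemot} applies with $\alpha=0$ and
$\Gamma=2L\sqrt q$. Put $B=2+84(k\Gamma+\epsilon)/\delta_k=e^{o(k)}$, and take
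\[
  t=b\sqrt{2k\log B}=o(k),\qquad n=\big\lceil B^2e^{k\psi(2b)+t}\big\rceil.
\]
The expected error of this step is at most $\delta_k/6$. By Markov's inequality, the total error
exceeds $\delta_k$ with probability at most $1/3$.

For the statement about networks we use \cite[Proposition~10]{sreekumar}, in the following form. If
a function on $\RR^d$ and its derivatives up to order $\lfloor d/2\rfloor+3$ are bounded by $D$,
then on $[-1,1]^d$ it is uniformly within $C_dDm^{-1/2}$ of an element of
$\cF^m_{\mathsf{nn}}(C_dD)$, where $C_d$ depends only on $d$. Set
$\alpha=\min\{\epsilon,\delta_k/18\}/k$. Each $\varphi_i$ is $e^{o(k)}$-Lipschitz. Extend it to
$\RR^d$ with the same Lipschitz constant and supremum norm, and mollify it with error $\alpha/2$.
The result satisfies the derivative bounds with $D=e^{o(k)}$. Hence Theorem~\ref{thm:nemot} applies
to the original marginals with $m,a,\Gamma\le e^{o(k)}$. Choosing $B$, $t$ and $n$ as above gives
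expected error at most $\delta_k/3$.

\paragraph{Lower bound.}
Fix $r<\psi(2b)$. For $p\in(0,1)$, let $I(s)$ be the KL divergence of $\mathrm{Bernoulli}(s)$ from
$\mathrm{Bernoulli}(p)$, and put $s_\lambda=\Lambda_p'(\lambda)$. Then
$I(s_\lambda)=\lambda s_\lambda-\Lambda_p(\lambda)$ and $I'(s_\lambda)=\lambda$. By \eqref{eq:psi}
and continuity, we can fix a rational $p\in(0,1)$ and $\lambda\in(0,2b)$ with $I(s_\lambda)>r$.

Fix $q$ with $pq\in\ZZ$, and let every $\mu_i$ be uniform on a $q$-point set $\cX_i$. Choose
subsets $A_i\subset\cX_i$ of size $pq$ independently and uniformly, and let
$S(x)=\sum_i\one\{x_i\in A_i\}$. Define
\[
  w_0(s)=\big(\lambda s-\Lambda_p(\lambda)\big)_+,\qquad
  w_1(s)=w_0(s)+(2b-\lambda)(s-s_\lambda)_+,
\]
and consider the two costs
\[
  c_j(x)=L\big(S(x)-pk\big)-\epsilon k\,w_j\big(S(x)/k\big),\qquad j=0,1.
\]
Each $w_j$ is convex and nonnegative, vanishes at $p$, and has slopes in $[0,2b]$. As a function of
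$S$, the cost $c_j$ thus has slopes in $[-L,L]$ and vanishes at $pk$. Hence $c_j\in\cC_k(L)$. Let
$V_j$ be its EMOT value. The term $L(S-pk)$ integrates to zero under every coupling, so it does not
affect $V_j$.

Dropping this term and then the marginal constraints gives
\[
  V_0\ge-\epsilon\log\int e^{kw_0(S/k)}d\mup
  \ge-\epsilon\log\int\big(1+e^{\lambda S-k\Lambda_p(\lambda)}\big)d\mup=-\epsilon\log2.
\]
To bound $V_1$, let $\nu_s$ be the product measure whose $i$th factor spreads mass $s$ uniformly on
$A_i$ and mass $1-s$ uniformly on its complement. Then $\DKL(\nu_s\|\mup)=kI(s)$. Put $s^*=s_{2b}$.
Since $I'<2b$ on $(s_\lambda,s^*)$,
\[
  g\coloneqq w_1(s^*)-I(s^*)=I(s_\lambda)+2b(s^*-s_\lambda)-I(s^*)>0.
\]
For small $\omega>0$, let $p'=(p-\omega s^*)/(1-\omega)$. The mixture
$\omega\nu_{s^*}+(1-\omega)\nu_{p'}$ has uniform marginals. Convexity of the KL divergence and
Jensen's inequality for $w_1$ give
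\[
  V_1\le\epsilon k\big(-\omega g+(1-\omega)I(p')\big).
\]
As $I(p')=O(\omega^2)$, we can fix $\omega$, independently of $k$, so that
$V_1\le-\epsilon k\omega g/2$. Thus $V_0-V_1>2\delta_k$ for large $k$, for every choice of the sets
$A_i$.

The tuples of a non-adaptive algorithm are independent of the $A_i$, because the marginals do not
depend on these sets. For a fixed tuple $x$, the variable $S(x)$ is $\mathrm{Binomial}(k,p)$. The
two costs agree at $x$ unless $S(x)>ks_\lambda$, which has probability at most
$e^{-kI(s_\lambda)}\le e^{-rk}$. Run an algorithm with $Q$ evaluations on both costs, using the same
randomness. With probability at least $1/3$ both outputs are accurate, and then they differ. Hence
$Qe^{-rk}\ge1/3$. Letting $r\uparrow\psi(2b)$ completes the proof. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:reach}}\label{app:reach}

Use the factorization \eqref{eq:chain}. Given $x_{<j}$, let
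$\phi_j(\beta)=\log\int\varrho_j^\beta\,d\nu_j$, and let $\beta_j$ be the smallest minimizer of the
convex function $\phi_j(\beta)+\beta\sigma$ on $[0,1]$. This function equals $0$ at $\beta=0$ and
$\sigma\ge0$ at $\beta=1$, so $\beta_j<1$. The optimality conditions are therefore
\[
  e_j\coloneqq\phi_j'(\beta_j)+\sigma\ge0,\qquad\beta_je_j=0.
\]
Let $\tilde\nu$ be the law under which $x_j$, given $x_{<j}$, has density
$\varrho_j^{\beta_j}e^{-\phi_j(\beta_j)}$ with respect to $\nu_j$. Under $\tilde\nu$, the variables
$\xi_j=\log\varrho_j+\sigma-e_j$ are martingale differences with conditional variance at most
$b^2/4$. By the optimality conditions and Lemma~\ref{lem:one}(ii),
\begin{align*}
  \log\frac{h}{\int h\,d\nu}&\ge\sum_j\xi_j-\sigma\ell,\\
  \log\frac{d\tilde\nu}{d\nu}
  &=\sum_j\beta_j\xi_j-\sum_j\big(\phi_j(\beta_j)+\beta_j\sigma\big)
  \le\sum_j\beta_j\xi_j+\ell\kappa(b,\sigma).
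\end{align*}
Both $\sum_j\xi_j$ and $\sum_j\beta_j\xi_j$ have mean zero and variance at most $\ell b^2/4$. By
Chebyshev's inequality, there is an event of $\tilde\nu$-probability at least $1/2$ on which both
are at most $b\sqrt\ell$ in absolute value. On this event $h$ satisfies the required bound, and
$d\nu/d\tilde\nu\ge e^{-\ell\kappa(b,\sigma)-b\sqrt\ell}$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:tree}}\label{app:tree}

(i) We prove the following claim by downward induction on the depth $t$ of a node $u$. Given the
tree, the particles arriving at $u$ form a Poisson process whose intensity, relative to the
$\nu$-law of the remaining blocks $z$, is
\[
  \Xi^{t-T}\theta_u(z)\,h(u,z).
\]
Here $\theta_u$ takes values in $[0,1]$ and depends only on $u$ and the subtree below it. Moreover,
for every fixed $u$ and $z$, its mean over that subtree is at least $1-(T-t)\gamma$. At a leaf, the
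claim holds with $\theta_u=1$.

Let $t<T$. Given the tree, the processes at the children of $u$ are independent. Let $j(y)$ be the
first maximizer for the suffix $y$, and let $h^*(y)$ be the maximum. By restriction and
superposition, the suffixes that pass the first test form a Poisson process with intensity
$\Xi^{t+1-T}\theta_{(u,v_{j(y)})}(y)h^*(y)$. Each is then moved or deleted independently. By the
symmetry of $w_1,\dots,w_R$, the suffix $y$ becomes $(w,y)$ according to the subprobability kernel
\[
  \frac{h(u,w,y)}{\Xi h^*(y)}\,\chi(w,y)\,\nu^{(t+1)}(dw),\qquad
  \chi(w,y)\coloneqq\PP\Big(\sum_rp_r\le1\,\Big|\,w_1=w,\ v_1,\dots,v_M\Big).
\]
The marking theorem shows that the process at $u$ is Poisson with the claimed intensity, where
$\theta_u(w,y)=\theta_{(u,v_{j(y)})}(y)\chi(w,y)$. The index $j(y)$ does not depend on the draws
below the children. Since $1-\theta_u\le(1-\theta_{(u,v_{j(y)})})+(1-\chi)$, it remains to prove
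$\EE\chi(w,y)\ge1-\gamma$.

Fix $u,w,y$, and put $\bar h=\int h(u,w',y)\,\nu^{(t+1)}(dw')$. Apply Lemma~\ref{lem:reach} to
block $t+1$; its conclusion only improves for a block shorter than $\ell$. By the choice of $M$,
\[
  \PP\big(h^*(y)<2\bar h/\Xi\big)
  \le\exp\big(-\tfrac M2e^{-\ell\kappa(b,\sigma)-b\sqrt\ell}\big)\le\gamma/2.
\]
The ratios $Y_r=h(u,w_r,y)/\bar h$ lie in $[0,e^{b\ell}]$, so $Y_1/R\le1/2$. For $r\ge2$ they are
independent, with mean one and variance at most $e^{b\ell}$. Chebyshev's inequality gives
\[
  \PP\Big(\frac1R\sum_rY_r>2\,\Big|\,w_1=w\Big)\le\frac{4e^{b\ell}}{R}\le\gamma/2.
\]
Outside these two events, $\sum_rp_r\le2\bar h/(\Xi h^*(y))\le1$. This completes the induction.

(ii) There are $M^T$ leaves, each with law $\nu$. A particle is processed at most $T$ times, with at
most $M+R$ evaluations each time.

(iii) This follows from $k\le\ell T<k+\ell$, $T\sqrt\ell=O(k^{2/3})$, and
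$T\log\log(2/\gamma)=O(k^{1/3}\log k)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ad}: Upper Bound}\label{app:adup}

Rescale so that $\epsilon=1$ and $L=b$, and put $\delta=\min\{\delta_k,1\}$. By
Lemma~\ref{lem:finite}, a sample size $q$ polynomial in $k/\delta$ ensures that passing to
empirical marginals changes the value by at most $\delta/4$, with probability at least $0.95$. We
may therefore assume that the marginals are known and have at most $q$ atoms each. Define
\[
  G(f,x)=\sum_i\Big(\int f_i\,d\mu_i-f_i(x_i)\Big),\qquad
  D(f)=-\log\int e^{-G(f,x)-c(x)}d\mup(x).
\]
The function $D$ is concave and is unchanged when constants are added to the $f_i$. Optimizing over
these constants in \eqref{eq:dual} shows that $V=\max D$. There is a maximizer $f^\star$ in the box
$\cK$ of potentials with values in $[0,b]$.

The box has Euclidean diameter at most $b\sqrt{kq}$. The function $G(\cdot,x)$ is linear, and its
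gradient has norm at most $\sqrt{2k}$. Starting from $f^1=0$, let $f^{j+1}$ be the projection onto
$\cK$ of $f^j+b\sqrt{q/(2J)}\,\nabla G(\cdot,X_j)$. The regret bound for online gradient ascent
\cite{zinkevich}, obtained by telescoping $\|f^j-f^\star\|_2^2$, states that for \emph{every}
sequence of tuples $X_1,\dots,X_J$,
\begin{equation}\label{eq:regret}
  \frac1J\sum_{j=1}^J\big(G(f^\star,X_j)-G(f^j,X_j)\big)\le bk\sqrt{2q/J}.
\end{equation}

For $f\in\cK$ and $v\in\RR$, let $\nu$ be the product of the probability measures proportional to
$e^{f_i}\mu_i$, and define $h$ by
\begin{equation}\label{eq:h}
  h\,d\nu=e^{v-G(f,\cdot)-c}\,d\mup,\qquad\text{so that}\qquad
  Z\coloneqq\int h\,d\nu=e^{v-D(f)}.
\end{equation}
Then $h$ is a known multiple of $e^{-c}$, so $\log h$ has differences at most $b$ and
Proposition~\ref{prop:tree} applies. In both cases below, the running time is within a factor
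polynomial in $k$ and $q$ of the bound on the number of evaluations.

\paragraph{The case $\sigma=0$.}
Put $\eta=\delta/(4000(1+b)k)$, $K=\lceil\eta^{-3}\rceil$ and $\gamma=\eta/(8KT)$. Take $v=0$ in
\eqref{eq:h}. We first construct a routine that samples from $\pi^f\coloneqq Z^{-1}h\,d\nu$ and
estimates $D(f)$.

Run the tree sampler on $\lambda\Xi^Th$, for some $\lambda>0$. Its output can be completed to a
Poisson process with intensity $\lambda h\,d\nu$ by adding, given the tree, an independent process
with intensity $\lambda(1-\theta)h\,d\nu$. The two processes differ with probability at most
$\lambda ZT\gamma$. Fix a tuple $x_0$ and let $\lambda_j=2^je^{-bk}/h(x_0)$, so that
$e^{-2bk}\le\lambda_0Z\le1$. Make independent runs with $\lambda_0,\lambda_1,\dots$ until the number
$N_j$ of output points is at least $K$. Return a uniformly chosen output point and the estimate
$\widehat Z=N_j/\lambda_j$.

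Let $j^*$ be the first index with $\lambda_jZ\ge2K$. Then $j^*=O(k+\log K)$ and
$\sum_{j\le j^*}\lambda_jZ\le8K$. Suppose first that the runs are exact Poisson processes. Then the
returned point has law $\pi^f$. By Chebyshev's inequality, $|N_j-\lambda_jZ|\le\eta K$ for all
$j\le j^*$, except with probability $8K/(\eta K)^2\le8\eta$. On this event the routine stops by
$j^*$, and $|\log\widehat Z-\log Z|\le2\eta$.

The actual runs up to $j^*$ differ from the exact ones with probability at most $8KT\gamma=\eta$.
By Proposition~\ref{prop:tree}, their expected number of evaluations has a known upper bound
$W=e^{k\kappa(b,0)+o(k)}$. We abort after $W/\eta$ evaluations, returning $x_0$ and an arbitrary
estimate, which adds at most $\eta$ to the failure probability. The resulting routine returns a
point whose law is within $10\eta$ of $\pi^f$ in total variation. With probability at least
$1-10\eta$, it also estimates $D(f)=-\log Z$ within $2\eta$.

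Generate each $X_j$ by this routine at $f=f^j$. Jensen's inequality gives
\[
  V-D(f)=-\log\int e^{G(f,\cdot)-G(f^\star,\cdot)}d\pi^f
  \le\int\big(G(f^\star,\cdot)-G(f,\cdot)\big)d\pi^f.
\]
The last integrand has oscillation at most $2bk$. By \eqref{eq:regret} and concavity, the average
$\bar f=\frac1J\sum_jf^j$ satisfies
\[
  \EE[V-D(\bar f)]\le bk\sqrt{2q/J}+20bk\eta\le\delta/100
\]
for a suitable $J$ polynomial in $k/\delta$. Hence $0\le V-D(\bar f)\le\delta/4$ with probability at
least $0.96$. One more call estimates $D(\bar f)$ within $2\eta$. Including the reduction to finite
marginals, the error is at most $\delta$ with probability greater than $2/3$. The number of
evaluations is at most $(J+1)W/\eta=e^{k\kappa(b,0)+o(k)}$.

\paragraph{The case $\sigma>0$.}
Now $\delta=1$ for large $k$, so $q$ is polynomial in $k$. Fix $\sigma'\in(0,\sigma)$, and use the
tree sampler with parameters $\sigma'$ and $\gamma=e^{-\sqrt k}$. Write
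$\Theta=\Xi^T=e^{\sigma'k+o(k)}$.

Given $(f,v)$, run the sampler on the function $h$ of \eqref{eq:h}, with the following change. If
the leaves emit more than $M^T$ particles, stop at once and return the leaf $X$ of a uniformly chosen
particle. Otherwise finish the run and return any output point $X$, or return the symbol $\bot$ if
there is none. This routine always makes at most
$M^T(1+T(M+R))=e^{k\kappa(b,\sigma')+o(k)}$ evaluations. It satisfies
\begin{align}
  \EE\big[F(X);X\ne\bot\big]&\le2\int Fh\,d\nu\qquad\text{for every }F\ge0,\label{eq:dom}\\
  \PP(X=\bot)&\le2T\gamma+e^{-Z/(2\Theta)}.\label{eq:none}
\end{align}
To see \eqref{eq:dom}, consider the two ways of returning a tuple. After an early stop, the
conditional mean of $F(X)$ is at most $M^{-T}$ times the sum of $F$ over the emitted particles. This
quantity has expectation $\int Fh\,d\nu$. Otherwise, $F(X)$ is at most the sum of $F$ over the output
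of the uninterrupted sampler, whose expectation is at most $\Theta^{-1}\int Fh\,d\nu$. For
\eqref{eq:none}, note that $X=\bot$ implies that the uninterrupted output is empty. By Markov's
inequality, $\int\theta h\,d\nu\ge Z/2$ with probability at least $1-2T\gamma$.

Let $J=\lceil2b^2k^2q\rceil$. To \emph{test} a level $v$, run $J$ steps of gradient ascent, with
$X_j$ returned by this routine at $(f^j,v)$. The test fails as soon as $\bot$ is returned, and it
passes otherwise.

Suppose that $v\le V-\sqrt k$. If the test passes, then \eqref{eq:regret} shows that
$G(f^\star,X_j)-G(f^j,X_j)\le1$ for some $j$. Condition on the steps before $j$, and apply
\eqref{eq:dom} to $F=e^{G(f^j,\cdot)-G(f^\star,\cdot)}$, for which $\int Fh\,d\nu=e^{v-V}$. By
Markov's inequality, step $j$ returns such a tuple with probability at most $2e^{1+v-V}$. The test
therefore passes with probability at most $2Je^{1-\sqrt k}$.

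Suppose instead that $v\ge V+\log\Theta+\sqrt k$. Since $D(f)\le V$, we have
$Z\ge\Theta e^{\sqrt k}$ at every step. By \eqref{eq:none}, the test fails with probability at most
$J\big(2T\gamma+\exp(-e^{\sqrt k}/2)\big)$.

Test every integer $v$ in $[-bk,\,bk+\log\Theta+\sqrt k+1]$, and let $\hat v$ be the smallest level
that passes. There are $O(k)$ levels and $J$ is polynomial in $k$. With probability $1-o(1)$, the
level $\hat v$ therefore exists and satisfies
\[
  V-\sqrt k<\hat v\le V+\log\Theta+\sqrt k+1.
\]
The output $\hat v-\frac12\log\Theta$ then has error at most $\sigma'k/2+o(k)$, which is less than
$\delta_k$ for large $k$. Thus $\limsup\frac1k\log\Qad_k(\delta_k)\le\kappa(b,\sigma')$. Letting
$\sigma'\uparrow\sigma$ proves the upper bound. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ad}: Lower Bound}\label{app:adlow}

There is nothing to prove if $\kappa(b,\sigma)=0$. Otherwise fix $0<r<\kappa(b,\sigma)$. By
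continuity, there are $\sigma'>\sigma$, $\beta\in(0,1]$ and a rational $p\in(0,1)$ such that
\[
  \beta bt-\Lambda_p(\beta b)>r,\qquad\text{where }t\coloneqq\big(\Lambda_p(b)-\sigma'\big)/b.
\]
In particular, $t>0$. Fix $q$ with $pq\in\ZZ$. Identify each $\cX_i$ with $\ZZ_q$, let $\mu_i$ be
uniform, and fix $A\subset\ZZ_q$ of size $pq$. For $z\in\ZZ_q^k$, define
\[
  S_{z,s}(x)=\sum_i\one\{x_i-z_i-s\in A\},\qquad
  c_z(x)=-L\max_{s\in\ZZ_q}\big(S_{z,s}(x)-tk\big)_+.
\]
Then $c_z\in\cC_k(L)$. This cost is invariant under adding one element of $\ZZ_q$ to all
coordinates. Its Gibbs measure therefore has uniform marginals and is the optimal plan. Consequently,
\[
  \MOT_{c_z,\epsilon}(\mu^k)=-\epsilon\log\int e^{-c_z/\epsilon}d\mup
  \le-\epsilon\log\int e^{b(S_{z,0}-tk)}d\mup=-\epsilon\sigma'k.
\]
The zero cost has value $0$, and $\epsilon\sigma'k>2\delta_k$ for large $k$.

Let $z$ be uniform. For fixed $x$ and $s$, the variable $S_{z,s}(x)$ is $\mathrm{Binomial}(k,p)$, so
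\[
  \PP\big(c_z(x)\ne0\big)\le q\,e^{k\Lambda_p(\beta b)-\beta btk}\le qe^{-rk}.
\]
Run an algorithm with $Q$ evaluations on the zero cost and on $c_z$, using the same randomness. The
tuples of the first run are independent of $z$, and the runs coincide unless $c_z$ is nonzero at one
of them. With probability at least $1/3$ both outputs are accurate, and then they differ. Hence
$Qqe^{-rk}\ge1/3$. Letting $r\uparrow\kappa(b,\sigma)$ completes the proof. \hfill$\square$

\end{document}
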